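# Forward-Backward Stochastic Linear-Quadratic Controls with Hölder Weights: Growth of the Equilibrium Value with the Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lü, Ma and Wang solved the equilibrium Riccati equation of a forward-backward stochastic linear-quadratic problem whose weights are monotone in the initial time. They bounded the equilibrium value by $e^{O(n)}$, where $n$ is the dimension of the forward state. We determine what remains of this estimate when monotonicity is replaced by $\alpha$-Hölder continuity. The weights are nonnegative, the control weight is uniformly positive, and the data and Hölder constants are bounded by a fixed, sufficiently large number. The logarithm of the largest equilibrium value is then bounded if $\alpha>1/2$, is of order $(\log n)^2$ if $\alpha=1/2$, and equals $n^{1/(2\alpha)-1+o(1)}$ if $\alpha<1/2$. In particular, the exponential estimate holds for $\alpha>1/4$ and fails for $\alpha<1/4$. The lower bounds come from explicit examples. These also give a deterministic problem in Hilbert space, with uniformly positive control and terminal weights of Hölder class $1/2$, that has no bounded linear closed-loop equilibrium strategy.

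## 1 Introduction

Throughout, $W$ is a real Brownian motion, and $\mathbb E_t$ denotes conditional expectation with respect to its augmented filtration. Given $T>0$ and an initial pair $(t,x)$, an adapted square-integrable control $u$ with values in $\mathbb R^k$ drives the forward-backward system

$$
\begin{cases}
dX=(AX+Bu)\,ds+(CX+Du)\,dW,\\
dY=-(\widehat AX+\widehat Bu+\widehat CY+\widehat DZ)\,ds+Z\,dW,\\
X(t)=x,\qquad Y(T)=HX(T).
\end{cases}\tag{1.1}
$$

Here $X\in\mathbb R^n$ and $Y,Z\in\mathbb R^m$, and the coefficients are deterministic functions of $s$. We write $|x|_S^2=\langle Sx,x\rangle$ and use the spectral norm for matrices. The cost is

$$
\begin{aligned}
\mathcal J(t,x;u)=\frac12\mathbb E_t\Big[&\int_t^T\big(|X|^2_{Q(t,s)}+|u|^2_{R(t,s)}+|Y|^2_{M(t,s)}+|Z|^2_{N(t,s)}\big)ds\\
&+|X(T)|^2_{G_1(t)}+|Y(t)|^2_{G_2(t)}\Big],
\end{aligned}\tag{1.2}
$$

with deterministic symmetric weights.

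This linear-quadratic (LQ) problem is time-inconsistent for two reasons. The weights depend on $t$, and the backward equation is itself a source of inconsistency, as Wang, Yong and Zhou [10] showed. Following Strotz [9], one looks for equilibria.

**Definition 1.1.** A bounded measurable matrix function $\Theta$ is a *closed-loop equilibrium strategy* if

$$
\liminf_{\varepsilon\downarrow0}\frac{\mathcal J(t,x;\Theta X^\varepsilon+v1_{[t,t+\varepsilon]})-\mathcal J(t,x;\Theta X)}{\varepsilon}\ge0
$$

for all $t<T$, $x$ and $v$. Here $X^\varepsilon$ and $X$ are the states generated by the two feedback controls.

Put $A_\Theta=A+B\Theta$, $C_\Theta=C+D\Theta$ and $\widehat A_\Theta=\widehat A+\widehat B\Theta$. For matrix functions $P_1(t,s)$ and $P_2(s)$, where $0\le t\le s\le T$, put

$$
\Pi(t,s)=P_1(t,s)+P_2(s)^\top N(t,s)P_2(s),\qquad U(t,s)=P_1(t,s)+P_2(s)^\top G_2(t)P_2(s).
$$

The equilibrium Riccati equation (ERE) is

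$$
\begin{cases}
\partial_sP_1+P_1A_\Theta+A_\Theta^\top P_1+Q+\Theta^\top R\Theta+P_2^\top MP_2+C_\Theta^\top\Pi C_\Theta=0,\\
\dot P_2+P_2A_\Theta+\widehat A_\Theta+\widehat CP_2+\widehat DP_2C_\Theta=0,\\
P_1(t,T)=G_1(t),\qquad P_2(T)=H,
\end{cases}\tag{1.3}
$$

coupled with

$$
\Theta(s)=-\big[R(s,s)+D^\top\Pi(s,s)D\big]^{-1}\big[B^\top U(s,s)+D^\top\Pi(s,s)C+(\widehat B+\widehat DP_2D)^\top G_2(s)P_2\big].\tag{1.4}
$$

A solution is a continuous pair with $P_1\ge0$ that is absolutely continuous in $s$ and satisfies these equations almost everywhere. The cost of the feedback (1.4) is $\frac12\langle\mathbb V(t)x,x\rangle$, where

$$
\mathbb V(t)=U(t,t);
$$

see [7]. For weights that are Lipschitz in $t$, Lü and Ma [6] characterized equilibrium strategies by this system. Each of our finite-dimensional examples has such weights.

For forward systems, Yong [11] solved the ERE when the weights are nondecreasing in $t$, and Dou and Lü [4] carried his approach to Hilbert spaces. Ma and Wang [8] gave a direct proof of Yong's result, with a bound independent of the dimension. Cai, Chen, Peng and Wei [1] studied deterministic problems with $C^1$ weights. On an infinite horizon, Chen, Li and Wang [2] recently found problems with no stationary linear equilibrium; there the cause is the tail of the discount function.

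For forward-backward systems, a scalar case was solved in [6]. Lü, Ma and Wang [7] treated all dimensions. They assume that the weights are nonnegative and nondecreasing in $t$, and that $R$ and $G_2$ are uniformly positive. Their proof rests on an estimate of the form

$$
\sup_{t\in[0,T]}|\mathbb V(t)|\le e^{Kn},\tag{1.5}
$$

where $K$ depends only on the bounds for the data.

We ask how far such an estimate extends without monotonicity. Let $0<\alpha\le1$ and $\kappa\ge1$.

**(H1)** The coefficients are measurable and the weights are continuous. Their norms, as well as $|H|$ and $T$, are at most $\kappa$.

**(H2)** $R\ge\kappa^{-1}I$, and $Q,M,N,G_1,G_2\ge0$.

**(H3)** Each weight is $\alpha$-Hölder in $t$ with constant at most $\kappa$, uniformly in $s$.

Our main result is a lower bound. The examples satisfy

$$
m=k=n,\quad T=3,\quad R=I,\quad A=D=\widehat A=\widehat B=\widehat C=\widehat D=Q=M=G_1=0.\tag{1.6}
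$$

**Theorem 1.1.** *Let $0<\alpha\le1/2$. There are positive constants $\kappa_\alpha,c,K$, depending only on $\alpha$, with the following property. For every sufficiently large $n$ there are data satisfying (1.6), $\frac12I\le G_2\le\frac32I$, and (H1)–(H3) with $\kappa=\kappa_\alpha$, for which the solution of the ERE satisfies*

$$
\log|\mathbb V(0)|\ge
\begin{cases}
c(\log n)^2,&\alpha=1/2,\\
n^{\frac1{2\alpha}-1}(\log n)^{-K},&\alpha<1/2.
\end{cases}
$$

*For $\alpha=1/2$ one can take $C=N=0$. The problem is then deterministic, and $G_2$ is the only weight that depends on $t$.*

The next theorem shows that these examples are essentially the worst ones.

**Theorem 1.2.** *Under (H1)–(H3), the ERE has a unique solution. For a constant $K$ depending only on $\alpha$ and $\kappa$, and for all $m$ and $k$,*

$$
\sup_{t\in[0,T]}\log\big(1+|\mathbb V(t)|\big)\le
\begin{cases}
K,&\alpha>1/2,\\
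K(\log2n)^2,&\alpha=1/2,\\
Kn^{\frac1{2\alpha}-1}(\log2n)^{2/\alpha},&\alpha<1/2.
\end{cases}
$$

Thus, for large fixed $\kappa$, a dimension-free estimate holds exactly when $\alpha>1/2$. An estimate of the form (1.5) holds for $\alpha>1/4$. It fails for $\alpha<1/4$, even for data that meet every assumption of [7] except monotonicity. Our bounds do not decide (1.5) at $\alpha=1/4$.

Under (H1), the zero control costs at most $K|x|^2$ in every dimension. Theorem 1.1 therefore also measures how much worse an equilibrium can be than doing nothing. In infinite dimensions, the equilibrium can disappear.

**Corollary 1.3.** *On a separable infinite-dimensional Hilbert space there are orthogonal projections $B(s)$, strongly measurable in $s$, and bounded self-adjoint operators $G(t)\ge I$, $1/2$-Hölder in operator norm, such that the problem*

$$
\dot X=B(s)u,\qquad \mathcal J(t,x;u)=\frac12\int_t^3|u|^2ds+\frac12\langle G(t)X(3),X(3)\rangle
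$$

*has no closed-loop equilibrium strategy among the uniformly bounded, strongly measurable families of linear operators.*

**Remark 1.1.** Theorem 1.2 allows $G_2=0$, whereas [7, Example 1.1] asserts blow-up for the following system with $G_2=0$:

$$
\dot P_1=P_1^2-2eP_2^2,\qquad \dot P_2=P_1P_2,\qquad P_1(2)=P_2(2)=1.
$$

That assertion is incorrect. Going backward in time, $P_1$ stays nonnegative. Hence $0<P_2\le1$ and $P_1\le1+4e$ on $[0,2]$.

The proofs have three ingredients.

1. We construct short time intervals, called *rounds*, in which $d$ successive controllers make small moves in orthogonal directions. Together these moves multiply the cost of a given state by a fixed factor.
2. Controlling a direction makes it cheap, which prevents its further use. The cost of $Z$ restores the direction, so that $2d$ coordinates serve for about $d^{1/(2\alpha)-1}$ rounds.
3. For the upper bound, we write the error caused by freezing the weights as a Young-type integral. It is controlled because the past affects the future through only $n$ coordinates.

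Freezing the weights on short intervals comes from Yong [11], and the use of $\mathbb V$ comes from [7]. The dyadic estimates follow Young [12] and the Rademacher–Menshov argument [5]. The logarithmic curve used at $\alpha=1/2$ is modeled on the Hilbert-matrix example for the sharpness of the latter. Concatenating bursts of Hölder oscillation to produce growth goes back to the work of Colombini, De Giorgi and Spagnolo [3] on hyperbolic equations.

Section 2 collects preliminary estimates, and Section 3 proves Theorem 1.2. Section 4 constructs the deterministic examples and proves Corollary 1.3. Section 5 constructs the stochastic examples and finishes the proof of Theorem 1.1.

## 2 Preliminary results

In Sections 2 and 3 we assume (H1)–(H3). The letter $K$ denotes constants depending only on $\alpha$ and $\kappa$.

### 2.1 Comparison and local solvability

**Lemma 2.1.** *Let $\Theta$ be bounded and measurable on $[s,T]$, and let $(P_1,P_2)$ solve (1.3) there. Then $P_1\ge0$, and for $t,t',t''\le s$,*

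$$
\begin{aligned}
P_2(s)^\top P_2(s)+P_1(t,s)&\le K\big(I+P_1(t'',s)\big),\\
\pm\big(P_1(t,s)-P_1(t',s)\big)&\le K|t-t'|^\alpha\big(I+P_1(t'',s)\big).
\end{aligned}
$$

*Proof.* Start (1.1) from $(s,x)$ with $u=\Theta X$. Itô's formula gives $Y=P_2X$, $Z=P_2C_\Theta X$ and

$$
\langle P_1(t,s)x,x\rangle=\mathbb E\Big[\int_s^T\big(|X|^2_{Q(t,\tau)}+|u|^2_{R(t,\tau)}+|Y|^2_{M(t,\tau)}+|Z|^2_{N(t,\tau)}\big)d\tau+|X(T)|^2_{G_1(t)}\Big].
$$

The standard $L^2$ estimates for (1.1) involve only operator norms. Together with (H2), they give

$$
\sup_\tau\mathbb E\big(|X|^2+|Y|^2\big)+\mathbb E\int_s^T\big(|Z|^2+|u|^2\big)d\tau
\le K\Big(|x|^2+\mathbb E\int_s^T|u|^2d\tau\Big)\le K|x|^2_{I+P_1(t'',s)}.
$$

The assertions follow from (H1) and (H3). ∎

**Lemma 2.2.** *The ERE has at most one solution on any interval $s\in[a,T]$. A solution on $[b,T]$ extends to $[\max(b-\eta,0),T]$, where $\eta>0$ depends only on $\kappa$ and an upper bound for $|\mathbb V(b)|$.*

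*Proof.* The right side of (1.4) is a bounded Lipschitz function of $(P_1(s,s),P_2(s))$ on each set $\{P_1\ge0,\ |P_1|+|P_2|\le\beta\}$. Uniqueness follows by applying Gronwall's inequality to the difference of two solutions, uniformly in $t$.

By Lemma 2.1, the bound for $|\mathbb V(b)|$ gives a number $\beta$ with $|P_1(t,b)|+|P_2(b)|\le\beta-1$ for all $t\le b$. Let $\rho$ be the corresponding bound for (1.4). For small $\eta$, every $\Theta$ with $|\Theta|\le\rho$ on $[b-\eta,b]$ keeps the solution of (1.3) in the above set. Moreover, $\Theta\mapsto(P_1,P_2)$ has Lipschitz constant $O(\eta)$ in the supremum norms. Hence (1.3)–(1.4) define a contraction on the ball $\{\|\Theta\|_\infty\le\rho\}$. ∎

### 2.2 An estimate for causal operators

Let $0<b-a\le1$. Equip $L^2(a,b;\mathbb R^k)$ with a norm $\|v\|^2=\int_a^b|v|_\Sigma^2ds$, where $\Sigma(s)$ is bounded and uniformly positive. Put $\mathcal Y=L^2(a,b+1;\mathbb R^n)$, and consider an operator into $\mathcal Y$ of the form

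$$
(\mathcal Hv)(\tau)=E_1(\tau)\int_a^{\tau\wedge b}E_2(s)v(s)\,ds,\tag{2.1}
$$

with bounded measurable matrices $E_1,E_2$ of sizes $n\times n$ and $n\times k$. Given $v$ and $y_a\in\mathcal Y$, put

$$
y_s=y_a+\mathcal H(v1_{[a,s]}),\qquad \mu=\|y_a\|+\|\mathcal H\|\,\|v\|.\tag{2.2}
$$

Let $\mathscr D_j$ be the partition of $[a,b]$ into $2^j$ equal intervals $J=[J^-,J^+]$, and let

$$
\rho_j=\min\{2^{j/2},(j+1)^2\sqrt n\}.
$$

**Lemma 2.3.** *For every $j\ge0$,*

$$
\begin{aligned}
\sum_{J\in\mathscr D_j}\int_a^{b+1}|y_{J^+}-y_{J^-}|\,d\tau&\le K\rho_j\mu,\\
\sum_{J\in\mathscr D_j}\int_a^{b+1}|y_{J^+}+y_{J^-}|\,|y_{J^+}-y_{J^-}|\,d\tau&\le K\rho_j\mu^2.
\end{aligned}
$$

*Proof.* We have $\|y_s\|\le\mu$ and $\sum_J\|\mathcal H(v1_J)\|\le2^{j/2}\mu$. This gives both estimates with $2^{j/2}$ in place of $\rho_j$. For the other alternative, it suffices to prove

$$
\Big\|\sum_{J\in\mathscr D_j}|\mathcal H(v1_J)|\Big\|_{L^2}\le(j+2)\sqrt n\,\mu,\qquad
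\Big\|\max_{J\in\mathscr D_j}|y_{J^\pm}|\Big\|_{L^2}\le(j+1)\mu.\tag{2.3}
$$

Let $L'\subset[a,b]$ be a dyadic interval lying to the left of an interval $L''$. The operator $\mathcal K=1_{L''}\mathcal H1_{L'}$ has rank at most $n$. Since the functions $v1_J$ are orthogonal, its Hilbert–Schmidt norm gives

$$
\sum_{J\subset L'}\|\mathcal K(v1_J)\|\le\|\mathcal K\|_{\rm HS}\|v1_{L'}\|\le\sqrt n\,\|\mathcal H\|\,\|v1_{L'}\|.\tag{2.4}
$$

The value $\mathcal H(v1_J)(\tau)$ can be nonzero only in the following cases.

- $\tau\in J$. These terms contribute at most $\mu$ to the first norm in (2.3).
- $\tau>b$. By (2.4), these terms contribute at most $\sqrt n\,\mu$.
- For some $i<j$ and $L\in\mathscr D_i$, the interval $J$ lies in the left half of $L$ and $\tau$ lies in its right half. For fixed $i$ the intervals $L$ do not overlap, so (2.4) bounds the contribution by $\sqrt n\,\mu$.

This proves the first inequality in (2.3).

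Each interval $[a,J^\pm]$ is a union of dyadic intervals, at most one from each of $\mathscr D_0,\dots,\mathscr D_j$. Therefore

$$
\max_J|y_{J^\pm}|\le|y_a|+\sum_{i=0}^j\Big(\sum_{L\in\mathscr D_i}|\mathcal H(v1_L)|^2\Big)^{1/2}.
$$

Taking $L^2$ norms proves the second inequality. ∎

## 3 A priori estimates for the ERE with Hölder weights

Put $\sigma=\sum_{j\ge0}2^{-j\alpha}\rho_j$, so that $\sigma\ge1$. Splitting the sum at $2^j=n^2$ when $\alpha=1/2$, and at $2^j=n$ when $\alpha<1/2$, gives

$$
\sigma\le
\begin{cases}
K,&\alpha>1/2,\\
K\log2n,&\alpha=1/2,\\
Kn^{1/2-\alpha}(\log2n)^2,&\alpha<1/2.
\end{cases}\tag{3.1}
$$

**Proposition 3.1.** *There is $\varepsilon_0\in(0,1)$, depending only on $\alpha$ and $\kappa$, with the following property. If the ERE has a solution on $[a,T]$, $a<b\le T$, and $\varepsilon:=(b-a)^\alpha\sigma\le\varepsilon_0$, then*

$$
1+|\mathbb V(a)|\le K\big(1+|\mathbb V(b)|\big).
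$$

*Proof.* **Step 1. A deterministic representation.** Let $\Phi(\tau,s)$ be the transition matrix of $\dot x=A_\Theta x$, and put $\Gamma(s)=I+P_1(a,s)$. For $a\le t\le\tau\le b$, define

$$
\begin{aligned}
S(t,\tau)&=Q(t,\tau)+\Theta^\top R(t,\tau)\Theta+P_2^\top M(t,\tau)P_2+C_\Theta^\top\Pi(t,\tau)C_\Theta,\\
F(\tau)&=\widehat A_\Theta+\widehat CP_2+\widehat DP_2C_\Theta,\\
O(\tau)&=\big(\Gamma+\Theta^\top\Theta+C_\Theta^\top\Gamma C_\Theta\big)^{1/2}.
\end{aligned}
$$

For $\tau<t\le b$, put $S(t,\tau)=S(\tau,\tau)$. We include the values at time $b$ by setting, for $\tau\in(b,b+1]$,

$$
S(t,\tau)=P_1(t,b),\quad F(\tau)=P_2(b),\quad O(\tau)=\Gamma(b)^{1/2},\quad\Phi(\tau,s)=\Phi(b,s).
$$

Variation of constants in (1.3) gives, for $a\le t\le s\le b$,

$$
P_1(t,s)=\int_s^{b+1}\Phi(\tau,s)^\top S(t,\tau)\Phi(\tau,s)\,d\tau,\qquad
P_2(s)=\int_s^{b+1}F(\tau)\Phi(\tau,s)\,d\tau.\tag{3.2}
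$$

By Lemma 2.1,

$$
\big|O^{-1}\big(S(t,\tau)-S(t',\tau)\big)O^{-1}\big|\le K|t-t'|^\alpha,\qquad|FO^{-1}|\le K.\tag{3.3}
$$

Use the norm of Section 2.2 with $\Sigma(s)=R(a,s)+D^\top\Pi(a,s)D$. It satisfies

$$
|v|^2+|Dv|_\Gamma^2\le K|v|_\Sigma^2.\tag{3.4}
$$

For deterministic $v$ and $x_*\in\mathbb R^n$, let

$$
\dot x=A_\Theta x+Bv,\qquad x(a)=x_*.
$$

In (2.1)–(2.2), take $E_1=O\Phi(\cdot,a)$, $E_2=\Phi(\cdot,a)^{-1}B$ and $y_a=E_1x_*$. Then

$$
y_s(\tau)=\begin{cases}O(\tau)x(\tau),&\tau\le s,\\ O(\tau)\Phi(\tau,s)x(s),&\tau>s,\end{cases}
\qquad
\partial_sy_s(\tau)=1_{\{\tau>s\}}O(\tau)\Phi(\tau,s)B(s)v(s).\tag{3.5}
$$

**Step 2. An energy identity.** Define

$$
\mathcal E(t,s)=B^\top U(t,s)+R(t,s)\Theta+D^\top\Pi(t,s)C_\Theta+(\widehat B+\widehat DP_2D)^\top G_2(t)P_2.
$$

Equation (1.4) says that $\mathcal E(s,s)=0$. Put $u=\Theta x+v$, $z=Cx+Du$ and $\eta=P_2x$. With the first time variable frozen at $a$, let

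$$
\mathcal L=|x|_Q^2+|u|_R^2+|\eta|_M^2+|z|_\Pi^2+2\big\langle G_2(a)\eta,\ \widehat Ax+\widehat Bu+\widehat C\eta+\widehat DP_2z\big\rangle.
$$

From (1.3),

$$
\dot\eta=P_2Bv-Fx,\qquad \frac d{ds}|x|^2_{P_1(a,s)}=-|x|^2_{S(a,s)}+2\langle P_1(a,s)x,Bv\rangle.
$$

Expanding $\mathcal L$ in $v$, we obtain

$$
\frac d{ds}|x|^2_{U(a,s)}+\mathcal L=|v|_\Sigma^2+2\langle\mathcal E(a,s)x,v\rangle.\tag{3.6}
$$

Lemma 2.1 gives $|\eta|\le K|x|_\Gamma$ and $|P_2z|\le K|z|_\Gamma$. Also $|z|\le K(|x|+|u|)$. Hence (H2) and the Cauchy–Schwarz inequality give

$$
\mathcal L\ge K^{-1}\big(|u|^2+|z|_\Gamma^2\big)-K|x|_\Gamma^2.\tag{3.7}
$$

**Step 3. The error term.** We claim that

$$
\mathsf e:=\sup_{s\in[a,b]}\Big|\int_a^s\langle\mathcal E(a,\tau)x,v\rangle\,d\tau\Big|\le K\varepsilon(\mu+\|v\|)^2.\tag{3.8}
$$

Since $v$ can be replaced by $v1_{[a,s]}$, it suffices to estimate the integral over $[a,b]$.

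By (3.2) and (3.5),

$$
\eta(s)=\int_a^{b+1}FO^{-1}y_s\,d\tau-\int_a^sFx\,d\tau.
$$

Moreover, $\|Fx\|_{L^2(a,b)}\le K\|y_b\|\le K\mu$. Thus Lemma 2.3 gives

$$
\sup_s|\eta(s)|\le K\mu,\qquad\sum_{J\in\mathscr D_j}|\eta(J^+)-\eta(J^-)|\le K\rho_j\mu.\tag{3.9}
$$

In $\mathcal Y\oplus\mathbb R^m$, consider the absolutely continuous curve $w_s=(y_s,\eta(s))$ and the self-adjoint operators

$$
\mathcal W(t)=\big(O^{-1}S(t,\cdot)O^{-1}\big)\oplus G_2(t),
$$

where the first summand acts by multiplication. Write $\Delta R=R(s,s)-R(a,s)$, and define $\Delta\Pi$ and $\Delta G_2$ in the same way. Using $\mathcal E(s,s)=0$, (3.2) and (3.5), we find

$$
-\int_a^b\langle\mathcal E(a,s)x,v\rangle\,ds=\mathbb I_1+\mathbb I_2,
$$

where

$$
\begin{aligned}
\mathbb I_1&=\int_a^b\big\langle(\mathcal W(s)-\mathcal W(a))w_s,\partial_sw_s\big\rangle\,ds,\\
\mathbb I_2&=\int_a^b\Big(\langle\Delta R\,\Theta x,v\rangle+\langle\Delta\Pi\,C_\Theta x,Dv\rangle+\big\langle\Delta G_2\,\eta,\ Fx+(\widehat B+\widehat DP_2D)v\big\rangle\Big)ds.
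\end{aligned}
$$

Lemma 2.1 and (3.4) give $|\mathbb I_2|\le K(b-a)^\alpha\mu(\mu+\|v\|)$.

Let $\widehat J$ denote the dyadic parent of $J$. For almost every $s$,

$$
\mathcal W(s)-\mathcal W(a)=\sum_{j\ge1}\sum_{J\in\mathscr D_j}1_J(s)\big(\mathcal W(J^-)-\mathcal W(\widehat J^-)\big),
$$

and the series converges uniformly. Integrating term by term yields

$$
\mathbb I_1=\frac12\sum_{j\ge1}\sum_{J\in\mathscr D_j}\Big\langle\big(\mathcal W(J^-)-\mathcal W(\widehat J^-)\big)(w_{J^+}+w_{J^-}),\ w_{J^+}-w_{J^-}\Big\rangle.
$$

By (3.3), Lemma 2.3 and (3.9), the terms of level $j$ contribute at most $K(b-a)^\alpha2^{-j\alpha}\rho_j\mu^2$. Summing over $j$ proves (3.8).

**Step 4. A bound for $\mathcal H$.** Since $\dot x=Ax+Bu$, we have $|x(s)|^2\le K(|x_*|^2+\int_a^s|u|^2d\tau)$. Integrate (3.6) and use (3.7) to obtain

$$
|x(s)|_\Gamma^2+\int_a^s\big(|u|^2+|z|_\Gamma^2\big)d\tau
\le K\Big(|x_*|^2_{\Gamma(a)}+\|v\|^2+\mathsf e+\int_a^s|x|_\Gamma^2d\tau\Big).
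$$

Now $\Theta x=u-v$ and $C_\Theta x=z-Dv$. Gronwall's inequality and (3.4) therefore give

$$
\|y_b\|^2\le K\big(|x_*|^2_{\Gamma(a)}+\|v\|^2+\mathsf e\big).
$$

Taking $v=0$ shows that $\|y_a\|\le K|x_*|_{\Gamma(a)}$. Taking $x_*=0$ and using (3.8) shows that

$$
\|\mathcal H\|^2\le K+K\varepsilon(1+\|\mathcal H\|)^2.
$$

The norm $\|\mathcal H\|$ is finite because the solution is bounded on $[a,T]$. Hence $\|\mathcal H\|\le K$ if $\varepsilon_0$ is small. For all $x_*$ and $v$, (3.8) now becomes

$$
\mathsf e\le K\varepsilon\big(|x_*|^2_{\Gamma(a)}+\|v\|^2\big).\tag{3.10}
$$

**Step 5. Comparison with the zero control.** Let $\dot x=Ax$ and $v=-\Theta x$, so that $u=0$. Then $|x|\le K|x_*|$ and $|\mathcal L|\le K|\Gamma|\,|x_*|^2$. Integrating (3.6) gives

$$
|x_*|^2_{\Gamma(a)}+\|v\|^2\le K\Big(|\Gamma(b)|+\int_a^b|\Gamma(s)|\,ds\Big)|x_*|^2+2\mathsf e.
$$

By (3.10), the last term can be absorbed when $\varepsilon_0$ is small. Lemma 2.1 shows that $|\Gamma(s)|$ is comparable to $1+|\mathbb V(s)|$. Consequently,

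$$
1+|\mathbb V(a)|\le K\Big(1+|\mathbb V(b)|+\int_a^b\big(1+|\mathbb V(s)|\big)ds\Big).
$$

The same inequality holds with $a$ replaced by any point of $[a,b)$. Gronwall's inequality finishes the proof. ∎

*Proof of Theorem 1.2.* Apply Proposition 3.1 on consecutive intervals of length at most $(\varepsilon_0/\sigma)^{1/\alpha}$, starting from $T$. This gives $\log(1+|\mathbb V|)\le K\sigma^{1/\alpha}$ on every interval of existence. Lemma 2.2 then gives a unique global solution, and (3.1) gives the stated bounds. ∎

## 4 Deterministic examples

From now on $0<\alpha\le1/2$, the data satisfy (1.6), and the constants $c,K$ depend only on $\alpha$. The feedback on $[b,T]$ depends only on the data at times $t,s\ge b$. We may therefore define the data backward in time, using the part of the solution already determined. Existence and uniqueness follow from Theorem 1.2.

### 4.1 One round

For a large integer $d$, put $\delta=18/\sqrt d$. Define $\ell=\ell_d$ and $h_d$ by

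$$
\delta=\begin{cases}\ell^\alpha,&\alpha<1/2,\\ \ell^{1/2}\log d,&\alpha=1/2,\end{cases}
\qquad h_d=4d\ell.
$$

Then, for large $d$,

$$
\frac1{h_d}=\begin{cases}c\,d^{\frac1{2\alpha}-1},&\alpha<1/2,\\ c(\log d)^2,&\alpha=1/2,\end{cases}
\qquad 1\le\frac1{h_d}\le\frac1\ell\le d^{1/\alpha}.\tag{4.1}
$$

Let $J_i=[(d+2i-2)\ell,(d+2i-1)\ell]$ for $1\le i\le d$.

**Lemma 4.1.** *There is a piecewise linear curve $g:[0,h_d]\to\mathbb R^d$ that vanishes at both endpoints, is constant on each $J_i$, and satisfies*

$$
g_i=\delta\ \text{ on }J_i,\qquad|g(t)-g(t')|\le K|t-t'|^\alpha.
$$

*Proof.* We prescribe the value $g^{(i)}$ on $J_i$ and interpolate linearly. By the triangle inequality, it suffices to have

$$
|g^{(i)}|\le K(d\ell)^\alpha,\qquad|g^{(i)}-g^{(i')}|\le K(|i-i'|\ell)^\alpha.
$$

For $\alpha<1/2$, take $g^{(i)}=\ell^\alpha e_i$, where $e_i$ is the $i$th unit vector. For $\alpha=1/2$, take

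$$
g^{(i)}_j=\ell^{1/2}\log\frac d{1+|i-j|},\qquad1\le j\le d.
$$

Then $|g^{(i)}|^2\le2\ell\sum_{p=1}^d\log^2(d/p)\le4d\ell$. Put $q=|i-i'|$. Each value of $p=1+\min(|i-j|,|i'-j|)$ occurs for at most four indices $j$. Hence

$$
|g^{(i)}-g^{(i')}|^2\le4\ell\sum_{p\ge1}\log^2(1+q/p)\le4q\ell\int_0^\infty\log^2(1+1/x)\,dx\le Kq\ell.\qquad∎
$$

We always take $d$ so large that $|g|\le Kh_d^\alpha\le1/2$.

A *round* is an interval $[a,b]$ of length $h_d$ on which $C=0$. We translate $g$ and the intervals $J_i$ to it. In a coordinate subspace $E$, choose one or more disjoint *groups* of coordinates $(x_0,\xi)\in\mathbb R\times\mathbb R^d$. We call $x_0$ the *leader* of its group and $\xi$ its *bank*. On $J_i$, let $B$ be the orthogonal projection onto the coordinates $\xi_i$, one from each group. Elsewhere in the round, let $B=0$. Write $\mathbf 1=(1,\dots,1)\in\mathbb R^d$.

**Lemma 4.2.** *Suppose that, for $t\in[a,b]$ and $x\in E$,*

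$$
\langle U(t,b)x,x\rangle=\sum_{\rm groups}\Big(\beta|\xi|^2+2x_0\langle\beta'\mathbf 1+\gamma g(t),\xi\rangle\Big)+q(x),\tag{4.2}
$$

*where $\beta\ge0$, $\beta',\gamma\in\mathbb R$, and $q$ depends neither on $t$ nor on these banks. Then an equilibrium trajectory starting in $E$ at time $a$ changes only these banks. At time $b$, each $\xi$ has become*

$$
\xi^+=\frac{\ell^{-1}\xi-(\beta'+\gamma\delta)x_0\mathbf 1}{\ell^{-1}+\beta},
\qquad\text{and}\qquad
\int_a^b|u|^2ds=\frac1\ell\sum_{\rm groups}|\xi^+-\xi|^2.\tag{4.3}
$$

*Proof.* During the round, $\Theta(s)=-B(s)U(s,s)$. Along the trajectory $\dot X=B\Theta X$ from $(s,x)$, with $u=\Theta X$, equation (1.3) gives

$$
\langle U(t,s)x,x\rangle=\int_s^b|u|^2d\tau+\langle U(t,b)X(b),X(b)\rangle.\tag{4.4}
$$

The range of $B$ lies in $E$. Thus $E$ is invariant, and $\Theta|_E$ depends only on the restriction of the form $U$ to $E$. We work with this restriction.

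We use backward induction on $i$. Suppose that, for each $j>i$, the passage through $J_j$ only replaces $\xi_j$ by $\xi_j^+$, at cost $\ell^{-1}(\xi_j^+-\xi_j)^2$ per group. None of these passages involves $\xi_i$. By (4.2) and (4.4), the form $U(t,J_i^+)$ is independent of $t\in J_i$, and its terms containing $\xi_i$ are

$$
\beta\xi_i^2+2(\beta'+\gamma\delta)x_0\xi_i.
$$

On $J_i$, therefore, $U$ is independent of $t$ and solves the classical Riccati equation $\dot U=UBU$. The equilibrium trajectory on $J_i$ is the optimal one for the running cost $|u|^2$ and this terminal form. Its control is constant, and the final value of $\xi_i$ minimizes

$$
\zeta\mapsto\ell^{-1}(\zeta-\xi_i)^2+\beta\zeta^2+2(\beta'+\gamma\delta)x_0\zeta.
$$

The minimizer is $\xi_i^+$, which completes the induction. ∎

### 4.2 Amplification

In the rest of this section $C=N=0$, so $P_1$ does not depend on $t$. We say that a coordinate subspace $E$ has *type $(\lambda,\theta)$ at time $b$*, where $\lambda>0$, if

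$$
|P_2(b)x|^2=\lambda|x|^2,\qquad\langle P_1(b)x,x\rangle=\theta\lambda|x|^2,\qquad x\in E.
$$

**Lemma 4.3.** *Let $E$ have type $(\lambda,\theta)$ at time $b$, and let $G_2(b)=I$. Let $r\ge1$ be an integer such that $1+rd$ divides $\dim E$, and suppose that*

$$
\theta^*:=\theta+(\ell_d\lambda)^{-1}\le1.
$$

*Then one can fill $[b-rh_d,b]$ with $r$ rounds so that, at time $b-rh_d$, a coordinate subspace of dimension $\dim E/(1+rd)$ has type $(\lambda',\theta')$ with*

$$
\lambda'\ge e^r\lambda,\qquad\theta'\le\theta^*.
$$

*In each round $|G_2(t)-G_2(t')|=|g(t)-g(t')|$, and $G_2=I$ at its endpoints.*

*Proof.* Divide the coordinates of $E$ into families, each consisting of one leader and $r$ banks. Each round uses the leader and one unused bank from every family.

Let $E'$ be spanned by the leaders and the banks not yet used in the backward construction. We maintain the following property: the forms $P_2^\top P_2$ and $P_1$ are diagonal on $E'$, with entries $(\lambda,\theta\lambda)$ for bank coordinates and $(\lambda',\theta'\lambda')$ for leaders, where $\theta'\le\theta^*$. Initially $(\lambda',\theta')=(\lambda,\theta)$.

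Let $[a',b']$ be the next round. Define the symmetric matrix $G_2(t)$ to be the identity on $(P_2(b')E')^\perp$ and to satisfy

$$
|P_2(b')x|^2_{G_2(t)}=|P_2(b')x|^2+2\sqrt{\lambda\lambda'}\sum_{\rm groups}x_0\langle g(t),\xi\rangle,\qquad x\in E'.
$$

The quantities $\sqrt{\lambda'}x_0$ and $\sqrt\lambda\,\xi_i$ belong to an orthonormal coordinate system on $P_2(b')E'$. This gives the assertion about $G_2$.

Lemma 4.2 applies on $E'$ with $\beta=(1+\theta)\lambda$, $\beta'=0$ and $\gamma=\sqrt{\lambda\lambda'}$. Take $x\in E'$ whose components in the banks of this round vanish. Since $\ell^{-1}+\beta=(1+\theta^*)\lambda$, formula (4.3) gives

$$
\lambda|\xi^+|^2=\omega\lambda'x_0^2,\qquad\omega=\frac{d\delta^2}{(1+\theta^*)^2}\ge81.
$$

We have $P_2(a')x=P_2(b')X(b')$ and $|x|^2_{P_1(a')}=\int_{a'}^{b'}|u|^2ds+|X(b')|^2_{P_1(b')}$. It follows that

$$
\begin{aligned}
|P_2(a')x|^2&=|P_2(b')x|^2+\omega\lambda'\sum_{\rm groups}x_0^2,\\
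\langle P_1(a')x,x\rangle&=\langle P_1(b')x,x\rangle+\theta^*\omega\lambda'\sum_{\rm groups}x_0^2.
\end{aligned}
$$

The property is thus preserved, and $\lambda'$ is multiplied by $1+\omega\ge e$. After $r$ rounds, the leaders span the required subspace. ∎

**Proposition 4.4.** *There is $\kappa_\alpha$ such that, for every sufficiently large $n_0$, there are data in dimension $n_0$ with the following properties.*

- *They satisfy (1.6) and (H1)–(H3) with $\kappa=\kappa_\alpha$.*
- *$C=N=0$, $\frac12I\le G_2\le\frac32I$, each $B(s)$ is an orthogonal projection, and $H$ is a multiple of $I$ independent of $n_0$.*
- *On $[0,1]$ we have $B=0$ and $G_2=I$.*
- *At time $1$, some coordinate axis has type $(\lambda,\theta)$, where $\theta\le1$ and*

$$
\log\lambda\ge\begin{cases}c(\log n_0)^2,&\alpha=1/2,\\ n_0^{\,c},&\alpha<1/2.\end{cases}
$$

*Proof.* Fix a large integer $d_0$ depending only on $\alpha$. Put $d_{i+1}=d_i^2$ and $H=d_0^{1/\alpha}I$. For an integer $p\ge0$, let

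$$
r_i=\Big\lceil\frac2\alpha\log d_i\Big\rceil\quad(0\le i<p),\qquad r_p=\Big\lfloor\frac1{h_{d_p}}\Big\rfloor.
$$

We start in dimension

$$
\prod_{i=0}^p(1+r_id_i)\le d_p^{2+1/\alpha}\prod_{i<p}d_i^2\le d_p^{4+1/\alpha}.
$$

At time $3$, the whole space has type $(d_0^{2/\alpha},0)$. Apply Lemma 4.3 successively with $(d,r)=(d_i,r_i)$ for $i=0,\dots,p$.

By the choice of $r_i$, we have $\lambda\ge d_i^{2/\alpha}$ before the application with index $i$. By (4.1), that application has $(\ell_{d_i}\lambda)^{-1}\le d_i^{-1/\alpha}$. These numbers sum to at most $1$, so the condition $\theta^*\le1$ always holds.

For $i<p$, (4.1) gives $r_ih_{d_i}\le K/\log d_i$. These lengths also sum to at most $1$ when $d_0$ is large. Since $r_ph_{d_p}\le1$, all rounds fit into $[1,3]$. At the remaining times, put $B=0$ and $G_2=I$.

We are left with one coordinate axis, for which $\log\lambda\ge r_p\ge1/(2h_{d_p})$. Choose the largest $p$ with $d_p^{4+1/\alpha}\le n_0$, and add uncontrolled coordinates to reach dimension $n_0$. Then $d_p>n_0^{1/(8+2/\alpha)}$, and (4.1) gives the bound for $\lambda$.

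Finally, $G_2-I$ vanishes at the endpoints of every round. Its Hölder constant on $[0,3]$ is therefore at most twice the constant in Lemma 4.1. Thus $\kappa_\alpha$ can be chosen independently of $n_0$. ∎

*Proof of Theorem 1.1 for $\alpha=1/2$.* Take $n_0=n$ in Proposition 4.4. Then $|\mathbb V(0)|=|\mathbb V(1)|\ge\lambda$. ∎

### 4.3 Nonexistence in Hilbert space

*Proof of Corollary 1.3.* Take the orthogonal sum of the examples of Proposition 4.4 with $\alpha=1/2$, over all large $n_0$. Put $G=H^\top G_2H=d_0^4G_2$. The families $B$ and $G$ have the stated properties.

Suppose that $\Theta$ is an equilibrium strategy. Define $P_1$ and $P_2$ by the operator version of (1.3) for this $\Theta$. They are bounded and continuous in operator norm. Identity (3.6) shows that twice the cost difference in Definition 1.1 equals

$$
\int_t^{t+\varepsilon}\Big(|v|^2+2\big\langle(\Theta(s)+B(s)U(t,s))X^\varepsilon(s),v\big\rangle\Big)ds.
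$$

Let $x$ and $v$ range over a countable dense set. Almost every $t$ is a Lebesgue point of all the functions $\Theta(\cdot)x$ and $B(\cdot)v$. At such $t$,

$$
|v|^2+2\big\langle(\Theta(t)+B(t)\mathbb V(t))x,v\big\rangle\ge0.
$$

By density this holds for all $x$ and $v$, so $\Theta=-B\mathbb V$ almost everywhere. Thus $(P_1,P_2)$ is a bounded solution of the operator ERE.

Bounded solutions are unique by Gronwall's inequality. Conjugation by the reflection in any one summand preserves the equation, so the solution is block diagonal. Each block solves the corresponding finite-dimensional ERE. By Proposition 4.4, the blocks of $\mathbb V(0)$ have unbounded norms, a contradiction. ∎

## 5 Stochastic examples

Lemma 4.3 needs a new bank for each round. We now use the weight $N$ to run all rounds with only two banks.

*Proof of Theorem 1.1 for $\alpha<1/2$.* Let $d$ be large, and write $\ell=\ell_d$ and $h=h_d$.

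**Step 1. The interval $[1,3]$.** Proposition 4.4 gives an example of dimension $n_0\le(\log d)^K$ with $\lambda\ge d^{2/\alpha}$ and $\theta\le1$. Take the orthogonal sum of $2d+1$ copies of it, and add the space

$$
E=\{(x_0,\xi^0,\xi^1)\}=\mathbb R\times\mathbb R^d\times\mathbb R^d.
$$

On $E$, let $H=0$ and $G_2=I$, and let $B=0$ during $[1,3]$. At time $1$, both $P_1$ and $P_2$ vanish on $E$. The distinguished axes of the copies give an isometric embedding $\iota:E\to E^\perp$ with

$$
|P_2(1)\iota x|^2=\lambda|x|^2,\qquad\langle P_1(1)\iota x,\iota x\rangle=\theta\lambda|x|^2.
$$

Put $\Lambda=h\lambda$. By (4.1), $\Lambda\ge\ell^{-1}\ge1$.

**Step 2. The interval $[0,1]$.** Here we take $G_2=I$. Going backward from time $1$, place adjacent intervals of length $h$,

$$
\mathcal O_0,\ \mathcal R_1,\ \mathcal O_1,\ \mathcal R_2,\ \dots,\ \mathcal R_r,\ \mathcal O_r,\qquad r=\lfloor(h^{-1}-1)/2\rfloor.
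$$

The interval $\mathcal R_j$ is a round for the single group $(x_0,\xi^{\,j\bmod2})$. On each $\mathcal O_j$, let $B=0$ and $C=\iota$, extended by zero on $E^\perp$. On the rest of $[0,1]$, let $B=C=0$.

Choose continuous functions $0\le\chi_j\le1$ with disjoint supports and $\chi_j=1$ on $\mathcal O_j$. With the isometric embedding $\mathcal I=\lambda^{-1/2}P_2(1)\iota$, put

$$
N(t,s)=I+\sum_{j=0}^r\chi_j(s)\,\mathcal I N_j(t)\mathcal I^\top.\tag{5.1}
$$

The symmetric operators $N_j(t)$ on $E$ are chosen below. They vanish unless $t$ lies in one of $\mathcal R_1,\dots,\mathcal R_r$. The weight $N$ has no effect where $C=0$, so the solution on $[1,3]$ is unchanged.

Conjugation by the reflection in $E$ changes the sign of $C$ and preserves the other data. Under (1.6), the ERE is even in $C$. By uniqueness, its solution is block diagonal with respect to $E\oplus E^\perp$. For $s\le1$, both $\Theta$ and $C$ therefore vanish on $E^\perp$, and the $E^\perp$-blocks of $P_1$ and $P_2$ stay constant. The $E$-block of $P_2$ stays zero.

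For $x\in E$, let $X$ solve the ordinary differential equation $\dot X=B\Theta X$ with $X(s)=x$. Put $u=\Theta X$, and let $X_j$ be the constant value of $X$ on $\mathcal O_j$. If $t\le s\le1$ and $s$ is not interior to any $\mathcal O_j$, the first equation of (1.3) gives

$$
\langle U(t,s)x,x\rangle=\int_s^1|u|^2d\tau+\Lambda\sum_{\mathcal O_j\subset[s,1]}\Big((1+\theta)|X_j|^2+\langle N_j(t)X_j,X_j\rangle\Big).\tag{5.2}
$$

**Step 3. Choice of the weights.** Put $\mathbf e=\mathbf 1/\sqrt d$ and $a_0=1$. We arrange, by induction on $j$, that Lemma 4.2 applies to $\mathcal R_j$ with $\beta=\beta_j\le5\Lambda$, and that this round acts on its bank by

$$
\xi\mapsto\vartheta_j\xi+a_jx_0\mathbf e,\qquad\vartheta_j=\frac1{1+\ell\beta_j},\qquad|a_j|\ge3|a_{j-1}|.\tag{5.3}
$$

Assume this for the rounds with smaller index. Let $\xi$ be the bank of $\mathcal R_j$, let $\zeta$ be the other bank, and let $b$ be the right endpoint of $\mathcal R_j$. For $t\in\mathcal R_1$, set

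$$
\langle N_0(t)x,x\rangle=2x_0\langle g(t),\xi\rangle.
$$

For $t\in\mathcal R_j$ with $j\ge2$, set

$$
\langle N_{j-2}(t)x,x\rangle=\pm2\langle\mathbf e,\zeta\rangle\langle g(t),\xi\rangle,\qquad N_{j-1}(t)=-\vartheta_{j-1}N_{j-2}(t).
$$

The sign is fixed below, and all other $N_i(t)$ are zero.

Consider (5.2) at $s=b$. We have $X_{j-1}=x$. For $j\ge2$, the vector $X_{j-2}$ is obtained from $x$ by replacing $\zeta$ with $\vartheta_{j-1}\zeta+a_{j-1}x_0\mathbf e$. Thus $\zeta$ cancels from the part of (5.2) that depends on $t$. For every $j\ge1$, that part equals

$$
2\gamma x_0\langle g(t),\xi\rangle,\qquad\gamma=\pm\Lambda a_{j-1}.
$$

We turn to the part independent of $t$. By (5.3), each bank coordinate evolves after time $b$ as a function of itself and $x_0$ alone. All coordinates of one bank follow the same rule. Hence the terms containing $\xi$ have the form

$$
\beta_j|\xi|^2+2\beta_j'x_0\langle\mathbf 1,\xi\rangle.
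$$

Here $\beta_1'=0$, and $\beta_j'$ does not depend on the sign chosen for $\mathcal R_j$.

We have $\beta_1=(1+\theta)\Lambda$ and $\beta_2=2(1+\theta)\Lambda$. For $j\ge3$, the bank $\xi$ passes unchanged through $\mathcal O_{j-1}$ and $\mathcal O_{j-2}$, and is then controlled in $\mathcal R_{j-2}$. Therefore

$$
\begin{aligned}
\beta_j&=2(1+\theta)\Lambda+\ell^{-1}(1-\vartheta_{j-2})^2+\beta_{j-2}\vartheta_{j-2}^2\\
&=2(1+\theta)\Lambda+\frac{\beta_{j-2}}{1+\ell\beta_{j-2}}\le4\Lambda+\ell^{-1}\le5\Lambda.
\end{aligned}
$$

Thus (4.2) holds. Choose the sign so that $\beta_j'\gamma\ge0$. Lemma 4.2 gives (5.3), with

$$
|a_j|=\frac{\sqrt d\,|\beta_j'+\gamma\delta|}{\ell^{-1}+\beta_j}\ge\frac{18\Lambda|a_{j-1}|}{6\Lambda}=3|a_{j-1}|.
$$

This completes the induction.

**Step 4. Conclusion.** Each $N_j$ is supported on at most two rounds and vanishes at their endpoints. Within a round, $|N_j(t)-N_j(t')|\le|g(t)-g(t')|$. By (5.1), the weight $N$ is continuous, lies between $\frac12I$ and $\frac32I$, and is $\alpha$-Hölder in $t$ with a constant depending only on $\alpha$. So (H1)–(H3) hold after enlarging $\kappa_\alpha$ if necessary.

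Apply (5.2) with $t=s=0$ and $x=(1,0,0)$. All $N_j(0)$ vanish, and (5.3) gives $|X_{r-1}|\ge|a_r|$. Hence

$$
|\mathbb V(0)|\ge\Lambda a_r^2\ge9^r\ge\exp\big(c\,d^{\frac1{2\alpha}-1}\big).
$$

The dimension of the example is $(2d+1)(n_0+1)\le d(\log d)^{K_1}$, where $K_1$ depends only on $\alpha$. Given a large $n$, take $d=\lfloor n(\log n)^{-K_1}\rfloor$ and add uncontrolled coordinates to reach dimension $n$. This gives the bound of Theorem 1.1. ∎
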